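# Exact termination of a splitting method and the deterministic resolvent complexity of polyhedral programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study monotone inclusions of three operators in Euclidean spaces of total primal-dual dimension $d$. The first operator is cocoercive, and the other two are accessed through their resolvents. We assume that some Kuhn–Tucker point lies within distance $R$ of the starting point and is strictly complementary with margin $\rho$. Every solvable polyhedral convex program has such a point for some $R$ and $\rho$. Replacing the resolvents in Dong's extended splitting method by affine interpolants, we obtain an exact solution after $O(d^2\log(2+\Lambda R/\rho))$ resolvent evaluations. Here $\Lambda$ depends only on the dimensions, the method's parameters, the cocoercivity constant and the norm of the linear operator. No error bound constant, number of facets or encoding length enters. Only resolvent evaluations are counted. For sums of two polyhedral functions on $\mathbb R^n$, with $n\ge120$ and $R/\rho\ge64n^2$, we prove a matching lower bound for all deterministic methods. The complexity of this class is therefore $\Theta(n^2\log(R/\rho))$.

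**Keywords** Monotone inclusions · Splitting method · Finite termination · Strict complementarity · Oracle complexity

**Mathematics Subject Classification** 47H05 · 65K15 · 90C05 · 90C60

## 1 Introduction

Let $\mathcal H=\mathbb R^n$, $\mathcal G=\mathbb R^m$ and $d=n+m$. This article asks how many resolvent evaluations are needed to find an exact solution of

$$0\in C(x)+A(x)+Q^*B(Qx-q).\tag{1}$$

Here $C$ is cocoercive, $A:\mathcal H\rightrightarrows\mathcal H$ and $B:\mathcal G\rightrightarrows\mathcal G$ are maximal monotone, $Q:\mathcal H\to\mathcal G$ is linear, and $q\in\mathcal G$. Our principal example is the *polyhedral program*

$$\min_{x\in\mathcal H}\ \langle c_0,x\rangle+f(x)+g(Qx-q),\tag{2}$$

where $f$ and $g$ are proper convex functions with polyhedral epigraphs. It corresponds to $C\equiv c_0$, $A=\partial f$ and $B=\partial g$. The facets of the epigraphs need not be known, and there may be arbitrarily many of them.

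If the resolvent of the whole objective is available, the proximal point algorithm solves a solvable problem (2) in finitely many steps [6]. Splitting methods [1–5] use the two resolvents separately, and in general they lose this property. For two lines in the plane meeting at an acute angle $\phi$, a Douglas–Rachford step only multiplies the error by $\cos\phi$ [7]. More generally, the linear rates known for linear programs are governed by error bound constants [8], which can be arbitrarily large even in the plane.

Our starting point is the method of Dong [1], which extends the projective splitting of Eckstein and Svaiter [2] to (1). At a primal-dual point $w=(x,u)$ it computes

$$\begin{aligned}y&=(\alpha I+A)^{-1}(\alpha x-C(x)-Q^*u),\qquad \hat y=(1-t)x+ty,\\ v&=(\beta I+B)^{-1}(\beta(Q\hat y-q)+u).\end{aligned}$$

The vector

$$\big(\alpha(x-y)+\beta Q^*(Q\hat y-q-v),\ v-Qy+q\big)\tag{3}$$

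is normal to a hyperplane separating $w$ from the solutions. On an ill-conditioned problem this hyperplane may pass very close to $w$, although all solutions are far away.

The separation proof in [1] uses monotonicity only between the computed points and one solution. We show that, if this solution is strictly complementary, the required inequality survives averaging over any small cluster of graph points, however far the cluster is from the solution. The resolvents can therefore be replaced by local affine interpolants without introducing any error into the separation. The interpolated problem yields either an exact solution or a separating hyperplane at a *fixed* distance from $w$.

This leads to two results.

- If a Kuhn–Tucker point with margin $\rho$ (Definition 2.2) lies within distance $R$, then $O(d^2\log(2+\Lambda R/\rho))$ resolvent evaluations suffice to solve (1) exactly, with $\Lambda$ given in (5). This covers every solvable problem (2), including those with degenerate or nonunique solutions.
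- For minimizing $f+g$ on $\mathbb R^n$, with $n\ge120$ and $R/\rho\ge64n^2$, this order is optimal among deterministic methods, whatever scaling factors, memory and computing time they use.

Each iteration of our method also solves an auxiliary system that contains no resolvents. For affine $C$ it reduces to linear algebra and one scalar polynomial equation. For general $C$ we assume that it is solved exactly.

Section 2 introduces the margin, and Sect. 3 states the method. Finite termination is proved in Sect. 4 and the lower bound in Sect. 5. Section 6 compares the results with earlier work, and Sect. 7 concludes.

## 2 Preliminary results

We write $(x,a)\in A$ for $a\in A(x)$, and $\mathbb B(w,r)$ for the closed Euclidean ball. The operator $C:\mathcal H\to\mathcal H$ satisfies

$$\langle x-x',C(x)-C(x')\rangle\ge c\|C(x)-C(x')\|^2$$

for some $c>0$, so it is $1/c$-Lipschitz continuous. For constant $C$ we put $1/c=0$. The Kuhn–Tucker set of (1) is

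$$Z=\{(x,u):\ -C(x)-Q^*u\in A(x),\ \ u\in B(Qx-q)\}.$$

**Definition 2.1** An operator $A$ is *$\rho$-flat* at $(x^*,a^*)$ if there is a linear subspace $V$ such that

$$(x^*+e,\ a^*+p)\in A\quad\text{for all } e\in V,\ p\in V^\perp\text{ with }\|e\|\le\rho,\ \|p\|\le\rho.$$

**Definition 2.2** For $w^*=(x^*,u^*)\in Z$, put $a^*=-C(x^*)-Q^*u^*$ and $v^*=Qx^*-q$. We say that $w^*$ has *margin* $\rho>0$ if $A$ is $\rho$-flat at $(x^*,a^*)$ and $B$ is $\rho$-flat at $(v^*,u^*)$.

**Lemma 2.1** *If (2) has a minimizer, then some point of $Z$ has a positive margin.*

*Proof* Write $f(x)=\max_i(\langle p_i,x\rangle+\pi_i)$ on a domain given by finitely many inequalities $\langle r_l,x\rangle\le\omega_l$, and describe $g$ in the same way. With two epigraph variables and the constraint $v=Qx-q$, problem (2) becomes a solvable linear program. By the Goldman–Tucker theorem [9], it has a primal-dual optimal pair in which every active inequality has a positive multiplier.

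Let $x^*$ be its primal part and $u^*$ the multiplier of the equality constraint. Stationarity gives

$$a^*=-c_0-Q^*u^*=\sum_i\lambda_ip_i+\sum_l\mu_lr_l,\qquad\sum_i\lambda_i=1.$$

The sums run over all active indices, and all coefficients are positive. Hence $a^*$ is in the relative interior of $\partial f(x^*)$.

Let $V^\perp$ be the subspace parallel to the affine hull of $\partial f(x^*)$. A small displacement $e\in V$ leaves the active indices unchanged, so $\partial f(x^*+e)=\partial f(x^*)$. Thus $\partial f$ is $\rho$-flat at $(x^*,a^*)$ for small $\rho$. The same argument applies to $\partial g$ at $(v^*,u^*)$. □

**Remark 2.1** For the program $\min\{\langle c_0,x\rangle:Qx=q,\ x\ge0\}$, a strictly complementary pair with dual slack $s^*$ has margin $\min_i(x_i^*+s_i^*)$. The margin does not control error bounds. If $f$ and $g$ are the indicator functions of two subspaces, with $Q=I$ and $c_0=q=0$, then the origin has every margin $\rho>0$, whatever the angle between the subspaces.

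We also use the following theorem of Grünbaum [10].

**Lemma 2.2** *If a hyperplane passes through the centroid of a convex body, then each of the two resulting parts has at most the fraction $1-1/\mathrm e$ of its volume.*

## 3 Splitting method

Choose $t\in\mathbb R$ and scaling factors $\alpha,\beta>0$ satisfying the condition of [1],

$$4\Big(\alpha-\frac1{4c}\Big)>t^2\beta\|Q\|^2.\tag{4}$$

Put $\ell_A=\alpha+1/c+\|Q\|$ and $\ell_B=1+\beta\|Q\|\big(|1-t|+3n|t|\ell_A/\alpha\big)$, and define

$$\Lambda=12\max\Big\{\frac{n\ell_A}{\min\{1,\alpha\}},\ \frac{m\ell_B}{\min\{1,\beta\}}\Big\}.\tag{5}$$

**Algorithm 3.1**

**Step 0.** Choose $w^0\in\mathcal H\times\mathcal G$, $\rho>0$, $R>0$, and one of the two rules in Step 3. Set

$$\delta_A=\tfrac\rho2\min\{1,\alpha\},\quad\delta_B=\tfrac\rho2\min\{1,\beta\},\quad\sigma=\rho/\Lambda,\quad K_0=\mathbb B(w^0,R+\sigma),\quad k=0.$$

**Step 1.** For $w=(x,u)$, write $p_A(w)=\alpha x-C(x)-Q^*u$.

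Find $(y_j,a_j)\in A$, $j=0,\dots,n$, such that the points $\alpha y_j+a_j$ span a simplex of diameter at most $\delta_A$ that contains $\mathbb B(p_A(w^k),\delta_A/(6n))$. Let $J_A$ be the affine map with $J_A(\alpha y_j+a_j)=y_j$. Define

$$y(w)=J_A(p_A(w)),\qquad p_B(w)=\beta\big(Q((1-t)x+ty(w))-q\big)+u.$$

Find $(v_j,b_j)\in B$, $j=0,\dots,m$, such that the points $\beta v_j+b_j$ span a simplex of diameter at most $\delta_B$ that contains $\mathbb B(p_B(w^k),\delta_B/(6m))$. Let $J_B$ be the affine map with $J_B(\beta v_j+b_j)=v_j$. Define $v(w)=J_B(p_B(w))$.

**Step 2.** Form the interpolated version of (3),

$$D_k(w)=\Big(\alpha(x-y(w))+Q^*\big(p_B(w)-\beta v(w)-u\big),\ \ v(w)-Qy(w)+q\Big).$$

Find $z^k\in\mathbb B(w^k,\sigma)$ such that either $D_k(z^k)=0$, or

$$\|z^k-w^k\|=\sigma\quad\text{and}\quad D_k(z^k)=\mu_k(w^k-z^k)\ \text{ for some }\mu_k>0.\tag{6}$$

In the first case, stop and return $z^k$.

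**Step 3.** Apply the chosen rule.

- *Projection rule:* set $w^{k+1}=z^k$.
- *Centroid rule:* set $K_{k+1}=\{w\in K_k:\langle w^k-z^k,w-w^k\rangle\le0\}$, and let $w^{k+1}$ be the centroid of $K_{k+1}$.

Increase $k$ by one and go to Step 1.

**Remark 3.1** Step 1 takes $d+2$ resolvent evaluations. For $A$, evaluate $(\alpha I+A)^{-1}$ at the vertices $p_j$ of a regular simplex with center $p_A(w^k)$ and circumradius $\delta_A/3$. Its inradius is $\delta_A/(3n)$.

These evaluations may be inexact. It suffices that $(y_j,a_j)\in A$ and $\|\alpha y_j+a_j-p_j\|\le\delta_A/(6n)$, because the support function of the simplex then changes by at most $\delta_A/(6n)$ on unit vectors. The same applies to $B$. As in [1], membership in the graph must be exact. The tolerance, however, need not tend to zero.

**Remark 3.2** Step 2 always has a solution. By Brouwer's theorem, the projection of $w-D_k(w)$ onto $\mathbb B(w^k,\sigma)$ has a fixed point $z^k$, and $-D_k(z^k)$ is then normal to the ball at $z^k$.

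If $C$ is affine, then $D_k(w^k+p)=D_k(w^k)+Mp$ for some matrix $M$. The rational function $p(\mu)=-(M+\mu I)^{-1}D_k(w^k)$, with removable singularities filled in, tends to zero as $\mu\to\infty$. Either $\|p(\mu)\|=\sigma$ for some $\mu>0$, which gives (6), or $\|p(\mu)\|<\sigma$ for all $\mu>0$. In the latter case $w^k+p(0^+)$ is a zero of $D_k$.

## 4 Finite termination

An average of points of a monotone graph usually lies only in an enlargement of that graph. This is the transportation formula of Burachik, Sagastizábal and Svaiter [11]. The next lemma shows that flatness at a single point compensates for the enlargement.

**Lemma 4.1** *Let $A$ be maximal monotone and $\rho$-flat at $(x^*,a^*)$. Let finitely many $(y_j,a_j)\in A$ satisfy*

$$\|y_i-y_j\|\le\rho/2,\qquad\|a_i-a_j\|\le\rho/2\qquad\text{for all } i,j.$$

*Then every convex combination $(\bar y,\bar a)=\sum_j\lambda_j(y_j,a_j)$ satisfies*

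$$\langle\bar y-x^*,\bar a-a^*\rangle\ge0.$$

*If equality holds, then $(\bar y,\bar a)\in A$.*

*Proof* Put

$$\varepsilon=\sum_j\lambda_j\langle y_j-\bar y,a_j-\bar a\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle y_i-y_j,a_i-a_j\rangle\ge0.$$

For every pair $(y,a)$,

$$\sum_j\lambda_j\langle y_j-y,a_j-a\rangle=\varepsilon+\langle\bar y-y,\bar a-a\rangle.\tag{7}$$

Let $P$ and $P^\perp$ be the orthogonal projections onto the subspaces $V$ and $V^\perp$ of Definition 2.1. Monotonicity between $(y_j,a_j)$ and $(x^*+e,a^*+p)$, together with $\langle e,p\rangle=0$, gives

$$\langle y_j-x^*,a_j-a^*\rangle\ge\langle e,a_j-a^*\rangle+\langle y_j-x^*,p\rangle.$$

Maximizing over the admissible $e$ and $p$, we obtain

$$\langle y_j-x^*,a_j-a^*\rangle\ge\rho\big(\|P(a_j-a^*)\|+\|P^\perp(y_j-x^*)\|\big).\tag{8}$$

Now split $\varepsilon$ along $V$ and $V^\perp$. The vectors $y_j-\bar y$ and $a_j-\bar a$ have weighted mean zero and norm at most $\rho/2$. Therefore

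$$\begin{aligned}\varepsilon&=\sum_j\lambda_j\Big(\langle y_j-\bar y,P(a_j-a^*)\rangle+\langle P^\perp(y_j-x^*),a_j-\bar a\rangle\Big)\\&\le\frac\rho2\sum_j\lambda_j\big(\|P(a_j-a^*)\|+\|P^\perp(y_j-x^*)\|\big)\\&\le\frac12\big(\varepsilon+\langle\bar y-x^*,\bar a-a^*\rangle\big),\end{aligned}$$

where the last step uses (8) and (7). Hence $\langle\bar y-x^*,\bar a-a^*\rangle\ge\varepsilon\ge0$.

If the left side vanishes, then $\varepsilon=0$. By (7), $\langle\bar y-y,\bar a-a\rangle\ge0$ for all $(y,a)\in A$, and maximality gives $(\bar y,\bar a)\in A$. □

We now combine this with the computation behind [1, Lemma 4.3].

**Lemma 4.2** *Assume (4), and let $w^*\in Z$ have margin $\rho$. At every iteration of Algorithm 3.1,*

$$\langle D_k(w),w-w^*\rangle\ge0\qquad\text{for all } w\in\mathbb B(w^k,\sigma).$$

*If equality holds, then $w\in Z$.*

*Proof* Fix $w=(x,u)\in\mathbb B(w^k,\sigma)$. We first check that both interpolants are evaluated inside their simplices.

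By monotonicity,

$$\alpha^2\|y_i-y_j\|^2+\|a_i-a_j\|^2\le\|(\alpha y_i+a_i)-(\alpha y_j+a_j)\|^2\le\delta_A^2.$$

So the points $(y_j,a_j)$ satisfy the hypothesis of Lemma 4.1, and the same holds for the points $(v_j,b_j)$. Moreover, $J_A$ maps a ball of diameter $\delta_A/(3n)$ into a set of diameter at most $\delta_A/\alpha$. Being affine, it is $3n/\alpha$-Lipschitz continuous. It follows that $p_A$ and $p_B$ have Lipschitz constants $\ell_A$ and $\ell_B$. By (5), $\ell_A\sigma\le\delta_A/(6n)$ and $\ell_B\sigma\le\delta_B/(6m)$. Hence $p_A(w)$ and $p_B(w)$ lie in the two simplices.

Write $y=y(w)$, $a=p_A(w)-\alpha y$, $v=v(w)$ and $b=p_B(w)-\beta v$. Then $(y,a)$ is a convex combination of the $(y_j,a_j)$, and $(v,b)$ is a convex combination of the $(v_j,b_j)$. Lemma 4.1 gives

$$\Delta_A:=\langle y-x^*,a-a^*\rangle\ge0,\qquad\Delta_B:=\langle v-v^*,b-u^*\rangle\ge0.$$

Put $r=x-y$ and $s=Qx-q-v$. Then $b-u=\beta(s-tQr)$ and

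$$D_k(w)=\big(a+C(x)+Q^*b,\ v-Qy+q\big)=\big(\alpha r+Q^*(b-u),\ Qr-s\big).$$

These two expressions give, respectively,

$$\begin{aligned}\langle D_k(w),(y,b)-w^*\rangle&=\Delta_A+\Delta_B+\langle C(x)-C(x^*),y-x^*\rangle,\\ \langle D_k(w),w-(y,b)\rangle&=\alpha\|r\|^2+\beta\|s\|^2-t\beta\langle Qr,s\rangle.\end{aligned}$$

If $C$ is constant, the term containing $C$ vanishes. Otherwise, by cocoercivity, it is at least

$$c\|C(x)-C(x^*)\|^2-\|C(x)-C(x^*)\|\,\|r\|\ge-\|r\|^2/(4c).$$

Adding the two identities, we get

$$\langle D_k(w),w-w^*\rangle\ge\Delta_A+\Delta_B+\Big(\alpha-\frac1{4c}\Big)\|r\|^2+\beta\|s\|^2-t\beta\langle Qr,s\rangle.$$

By (4), the quadratic form in $(r,s)$ is positive definite. This proves the inequality.

Equality forces $r=0$, $s=0$ and $\Delta_A=\Delta_B=0$. The first two relations give $(y,a)=(x,-C(x)-Q^*u)$ and $(v,b)=(Qx-q,u)$. By the equality case of Lemma 4.1, these pairs belong to $A$ and $B$. Thus $w\in Z$. □

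**Theorem 4.1** *Assume (4), and suppose that some $w^*\in Z$ with $\|w^0-w^*\|\le R$ has margin $\rho$. Then Algorithm 3.1 stops and returns a point of $Z$. The number of iterations is at most*

$$1+(\Lambda R/\rho)^2$$

*under the projection rule, and at most*

$$1+2.2\,d\ln(1+\Lambda R/\rho)\tag{9}$$

*under the centroid rule. Each iteration uses $d+2$ resolvent evaluations.*

*Proof* If $D_k(z^k)=0$, then $z^k\in Z$ by Lemma 4.2. At every other iteration, (6) and Lemma 4.2 give

$$\langle w^k-z^k,z^k-w^*\rangle\ge0,\qquad\|w^k-z^k\|=\sigma.\tag{10}$$

Under the projection rule, (10) implies

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\sigma^2.$$

This can happen at most $R^2/\sigma^2$ times.

Under the centroid rule, (10) shows that every $w\in\mathbb B(w^*,\sigma)$ satisfies

$$\langle w^k-z^k,w-w^k\rangle=\langle w^k-z^k,w-w^*\rangle+\langle w^k-z^k,w^*-z^k\rangle-\sigma^2\le0.$$

So every $K_k$ contains $\mathbb B(w^*,\sigma)$. After $k$ iterations without stopping, Lemma 2.2 gives

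$$\sigma^d\le(1-1/\mathrm e)^k(R+\sigma)^d.$$

Since $-1/\ln(1-1/\mathrm e)<2.2$, the bound (9) follows. □

The numbers $R$ and $\rho$ need not be known.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, and with exact resolvents, a point of $Z$ can be found without knowledge of $R$ or $\rho$ using*

$$O\big(d^2\ln(\Lambda\max\{1,R,1/\rho\})\big)$$

*resolvent evaluations. In particular, a single method terminates finitely on every solvable polyhedral program (2).*

*Proof* For $j=0,1,\dots$, put $M_j=\Lambda^{2^j}$, and note that $\Lambda\ge12$. Run the centroid rule with $(M_j,1/M_j)$ in place of $(R,\rho)$ for the number of iterations in (9). Each run is well defined, even when these guesses are wrong.

Membership of a returned point in $Z$ is tested by one evaluation of each resolvent. The test succeeds at the latest when $M_j\ge\max\{R,1/\rho\}$. Run $j$ costs $O(d^22^j\ln\Lambda)$ evaluations, and summing this geometric series proves the bound. The last assertion follows from Lemma 2.1. □

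## 5 A matching lower bound

In this section $m=n$, $Q=I$, $q=0$ and $C=0$. Let $\mathcal P(n,R,\rho)$ be the class of problems $\min(f_1+f_2)$ in which $f_1,f_2:\mathbb R^n\to\mathbb R$ are polyhedral convex functions and some Kuhn–Tucker point of norm at most $R$ has margin $\rho$.

A *query* specifies $i\in\{1,2\}$, a scaling factor $\lambda>0$ and a point $z$. Its answer is $y=(\lambda I+\partial f_i)^{-1}(z)$ together with $f_i(y)$. A *deterministic method* chooses its queries, its stopping time and its output as arbitrary functions of the preceding answers.

We construct a resisting oracle in the sense of Nemirovski and Yudin [12]. Each answer is recorded as a *triple* $(y,a,\tau)$ consisting of a point, a slope and a value. Two triples are *compatible* if

$$\tau'\ge\tau+\langle a,y'-y\rangle\quad\text{and}\quad\tau\ge\tau'+\langle a',y-y'\rangle.$$

They are *strictly compatible* if both inequalities are strict.

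The *envelope* of a compact, pairwise compatible family is the maximum $\varphi$ of the affine functions $\tau+\langle a,\cdot-y\rangle$. Every triple of the family satisfies $\varphi(y)=\tau$ and $a\in\partial\varphi(y)$. Thus the envelope reproduces all recorded answers.

**Lemma 5.1** *Fix $x^*,h,p\in\mathbb R^n$ with $\langle h,p\rangle=0$, and fix $\theta\in\mathbb R$. The shear*

$$(y,a,\tau)\mapsto\big(y+\theta\langle p,y-x^*\rangle h,\ \ a-\theta\langle h,a\rangle p,\ \ \tau\big)\tag{11}$$

*preserves compatibility. It fixes every triple with $\langle p,y-x^*\rangle=\langle h,a\rangle=0$.*

*Proof* The slope map $I-\theta ph^T$ is the inverse transpose of $I+\theta hp^T$. Hence all inner products $\langle a,y'-y\rangle$ are preserved. The second assertion is immediate. □

The next lemma lets the oracle cut a polytope many times while keeping a ball inside it. Moving orthogonally to nearly tight constraints is an idea from discrepancy theory; see Lovett and Meka [13].

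For $\Omega=\{x:\langle\nu_l,x\rangle\ge\gamma_l\text{ for all }l\}$ with $\|\nu_l\|=1$, a point $x$ satisfying all these inequalities strictly, and $s>0$, put

$$\Phi(\Omega,x,s)=\sum_l\frac{s^2}{(\langle\nu_l,x\rangle-\gamma_l)^2}.$$

**Lemma 5.2** *Let $N\ge4$ and $\Phi(\Omega,x^*,s)<N/16$. Let $E$ be a subspace of dimension at least $N/2$. Then there is a unit vector $e\in E$ such that $x^*+se$ is interior to*

$$\Omega'=\{x\in\Omega:\langle e,x-x^*\rangle\ge s/2\}$$

*and $\Phi(\Omega',x^*+se,s')<N/16$, where $s'=s(1+80/N)^{-1/2}$.*

*Proof* Put $b_l=\langle\nu_l,x^*\rangle-\gamma_l$. Fewer than $N/4$ indices have $b_l\le2s$. The vectors of $E$ orthogonal to the corresponding normals therefore form a subspace of dimension at least $N/4$. Averaging over an orthonormal basis of this subspace, we find a unit vector $e$ in it with

$$\sum_l(s/b_l)^2\langle\nu_l,e\rangle^2\le\frac4N\Phi(\Omega,x^*,s)<\frac14.$$

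The numbers $\xi_l=s\langle\nu_l,e\rangle/b_l$ satisfy $|\xi_l|\le|\langle\nu_l,e\rangle|/2\le1/2$. Thus $x^*+se$ is interior to $\Omega'$. Choose the sign of $e$ so that $\sum_l(s/b_l)^2\xi_l\ge0$.

For $|\xi|\le1/2$ we have $(1+\xi)^{-2}\le1-2\xi+8\xi^2$. Hence the move to $x^*+se$ increases the old terms of $\Phi$ by less than $1/2$ in total. The new constraint contributes $4$. So

$$\Phi(\Omega',x^*+se,s)<\frac N{16}+5=\frac N{16}\Big(1+\frac{80}N\Big),$$

and replacing $s$ by $s'$ finishes the proof. □

**Theorem 5.1** *Let $n\ge12$ and $R\ge8n\rho$. Put*

$$N=\lfloor n/3\rfloor,\qquad J=\Big\lfloor\frac N{40}\ln\frac R{8n\rho}\Big\rfloor.$$

*Every deterministic method that returns an exact minimizer for each problem in $\mathcal P(n,R,\rho)$ makes at least $J\lfloor N/4\rfloor$ queries on some problem in this class.*

*Proof* We may assume $J\ge1$. The recorded triples are grouped into rounds of $\lfloor N/4\rfloor$. During a round, the oracle keeps the dual solution outside the spans of the slopes it reveals. This allows it to move the primal solution when the round closes.

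*The state.* The oracle maintains:

- a polytope $\Omega$ and numbers $s,\omega>0$;
- a point $x^*$ and opposite slopes $a_1=a^*$, $a_2=-a^*$;
- subspaces $V_1,V_2$ and values $\tau_1,\tau_2$.

Let $\Omega_\omega$ be obtained by relaxing every inequality of $\Omega$ by $\omega$. For $i=1,2$, the *patch* $\Pi_i$ consists of the triples $(x,a,\tau_i+\langle a_i,x-x^*\rangle)$ with

$$x\in(x^*+V_i)\cap\Omega_\omega,\qquad a\in a_i+V_i^\perp,\qquad\|a-a_i\|_\infty\le\rho+\omega.$$

Any two triples of a patch are compatible, with equality in both inequalities.

Let $\mathcal R_i$ be the set of triples recorded for $f_i$. Let $S_i$ be the span of the slopes recorded for $f_i$ in the current round. We maintain three invariants.

(a) The family $\mathcal R_i\cup\Pi_i$ is pairwise compatible. Each triple of $\mathcal R_i$ from a closed round is strictly compatible with every triple of $\Pi_i$.

(b) We have $\dim V_i=n-N$, $V_1+V_2=\mathbb R^n$, $\|a^*\|<R/2$ and $a^*\notin S_1\cup S_2$.

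(c) The point $x^*$ is interior to $\Omega\subset\mathbb B(0,R/2)$, and $\Phi(\Omega,x^*,s)<N/16$.

Initially, let $\Omega=\{x:\|x\|_\infty\le R/(2\sqrt n)\}$, $x^*=0$, $s=R/(32\sqrt n)$, $\omega=1$ and $\tau_1=\tau_2=0$. Then $\Phi=n/128<N/16$. Choose any $a^*\ne0$, $V_1$ and $V_2$ satisfying (b).

Let $f_i$ be the envelope of $\mathcal R_i\cup\Pi_i$. The patch contributes the affine functions $\tau_i+\langle a,\cdot-x^*\rangle$ with $a$ in a polytope, so $f_i$ is polyhedral.

Closing a round will multiply $s$ by $(1+80/N)^{-1/2}\ge\exp(-40/N)$. While at most $J$ rounds have been closed, (c) shows that $\Omega$ contains the ball about $x^*$ of radius

$$\frac{4s}{\sqrt N}\ge\frac R{8n}\exp(-40J/N)\ge\rho.$$

Thus $(x^*,-a^*)$ is a Kuhn–Tucker point with margin $\rho$ and norm at most $R$. The current pair $(f_1,f_2)$ belongs to $\mathcal P(n,R,\rho)$ and reproduces every answer given so far.

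*Small modifications.* Each modification below applies to the patches maps that tend to the identity as $\theta\downarrow0$. The affine sets $x^*+V_i$ and $a_i+V_i^\perp$, and the values on $x^*+V_i$, are replaced by their images. These images have the same form, because the slope map in (11) is the inverse transpose of the linear part of the point map. We also reduce $\omega$ by at least half.

For small $\theta$, each new patch is then contained in the image of the old one. By compactness, strict compatibility with previously closed rounds persists. The conditions $V_1+V_2=\mathbb R^n$ and $\|a^*\|<R/2$ persist as well. We always take $\theta$ this small.

*Answering a query.* By symmetry, suppose that $f_1$ is queried. Answer with the current envelope and record the resulting triple. Invariant (a) remains true, because all the triples concerned come from the same convex function. The only possible violation is that now $a^*\in S_1$.

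In that case we use $a^*\notin S_2$ to choose $h\perp S_2$ with $\langle h,a^*\rangle=1$. Choose a nonzero $p\in V_1^\perp$ that is orthogonal to $h$, to $S_1$, and to $y-x^*$ for every point $y$ recorded for $f_2$ in this round. These are at most $N/4+1<N$ linear conditions, so $p$ exists.

Apply the shear (11) to $\Pi_2$. It fixes the triples recorded for $f_2$ in this round, so they remain compatible with the patch. It fixes the point $x^*$ and sends the slope $-a^*$ to $-a^*+\theta p$.

Replace $a^*$ by $a^*-\theta p$. Since $p\in V_1^\perp$, the affine sets and values defining $\Pi_1$ are unchanged. The new $a^*$ is not in $S_1$, because the old one was and $0\ne p\perp S_1$. It is not in $S_2$, because its inner product with $h$ is still $1$. All invariants are restored.

*Closing a round.* Choose $h\perp S_1$ with $\langle h,a^*\rangle=1$. Let $E$ consist of the vectors in $V_1\cap V_2$ orthogonal to $h$ and to $y-x^*$ for all points $y$ recorded in this round. Then

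$$\dim E\ge n-2N-N/4-1\ge N/2.$$

Take $e$, $\Omega'$ and $s'$ from Lemma 5.2.

First apply the shear (11), with $p=e$, to $\Pi_1$. It fixes the triples recorded for $f_1$ in this round, so compatibility with them is preserved. Then add to both patches the affine function

$$H(x)=\frac\theta2\Big(\langle e,x-x^*\rangle-\frac s4\Big).$$

This means that each patch triple $(x,a,\tau)$ becomes $(x,a+\theta e/2,\tau+H(x))$.

The two central slopes have become

$$a^*-\theta e+\tfrac\theta2e=a^*-\tfrac\theta2e\qquad\text{and}\qquad-a^*+\tfrac\theta2e.$$

They are again opposite, and they are nonzero because $\langle h,a^*-\theta e/2\rangle=1$.

Next we find a common point of the two new affine sets. Write $h=h_1+h_2$ with $h_i\in V_i$. Since $h\perp e$ and $e\in V_1\cap V_2$, we may take $h_1,h_2\perp e$. The point

$$x'=x^*+s(e+\theta h_2)$$

belongs to $x^*+V_2$. It is also the image under the shear of $x^*+s(e-\theta h_1)\in x^*+V_1$.

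Take $x'$, $a^*-\theta e/2$, $\Omega'$ and $s'$ as the new state, with the new $\omega$ smaller than $s/4$. Invariant (c) holds for small $\theta$, by Lemma 5.2 and continuity. Invariant (b) holds because both spans are reset to $\{0\}$.

It remains to prove strict compatibility with the round just closed. Let $(y,b,\tau')$ be one of its triples. Let $(x,a+\theta e/2,\tau+H(x))$ belong to the corresponding new patch, so that $(x,a,\tau)$ is compatible with $(y,b,\tau')$. The new constraint of $\Omega'$ gives $H(x)>0$, whereas $H(y)=-\theta s/8<0$. Hence

$$\begin{aligned}\tau+H(x)&>\tau'+\langle b,x-y\rangle,\\ \tau'&>\tau+\langle a,y-x\rangle+H(y)=\tau+H(x)+\langle a+\theta e/2,\ y-x\rangle.\end{aligned}$$

This proves (a).

*Conclusion.* Suppose that the method stops after fewer than $J\lfloor N/4\rfloor$ queries and outputs $\hat x$. Record one more triple $(\hat x,a,f_1(\hat x))$ with $a\in\partial f_1(\hat x)$, restore the invariants as above, and close the round containing this triple. At most $J$ rounds have been closed. The final envelopes therefore form a problem in $\mathcal P(n,R,\rho)$ on which the method outputs $\hat x$.

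By strict compatibility for $f_1$ and convexity of $f_2$,

$$f_1(\hat x)>f_1(x^*)+\langle a^*,\hat x-x^*\rangle,\qquad f_2(\hat x)\ge f_2(x^*)-\langle a^*,\hat x-x^*\rangle.$$

So $\hat x$ is not a minimizer, a contradiction. The method must therefore make at least $J\lfloor N/4\rfloor$ queries against the oracle, and the envelopes at that moment give the required problem. □

**Corollary 5.1** *Let $n\ge120$ and $R/\rho\ge64n^2$. The least worst-case number of resolvent evaluations with which a deterministic method solves $\mathcal P(n,R,\rho)$ exactly is*

$$\Theta\big(n^2\ln(R/\rho)\big),$$

*with absolute implied constants.*

*Proof* We have $\ln(R/(8n\rho))\ge\frac12\ln(R/\rho)$, and the arguments of both floors in $J\lfloor N/4\rfloor$ are at least one. Theorem 5.1 gives the lower bound.

For the upper bound, take $w^0=0$, $\alpha=\beta=1$ and $t=0$, so that $\Lambda=24n$. By Theorem 4.1, at most $(2n+2)\big(1+4.4\,n\ln(1+24nR/\rho)\big)$ evaluations are needed. □

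## 6 Relations to other existing methods

### 6.1 Projective splitting and ball steps

The methods of [1,2] project onto a hyperplane whose distance from the iterate is comparable to the residual. By (10), our projection rule also projects onto a separating hyperplane, but its distance is always $\sigma$.

Interpolation on a simplex goes back to Wolfe's secant method [14], and the centroid rule is classical [12]. Finite termination of exact convex minimization over balls of fixed radius was shown by Gruntkowska, Li, Rane and Richtárik [15]. The new ingredient is Lemma 4.1. It allows such a ball step to be taken for an interpolant built from $d+2$ resolvent values, even where the resolvents are not affine.

### 6.2 Finite termination and local acceleration

Some splitting methods terminate finitely on feasibility problems satisfying interiority conditions [16,17]. Finite identification of active constraints is also known [18,19], but it does not by itself stop the iteration.

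Charisopoulos and Davis [20] obtain superlinear convergence for sharp semismooth problems using generalized derivatives. Their estimates depend on the sharpness constant. Theorem 4.1 is global and contains no such constant.

### 6.3 Exact linear programming

For explicitly given linear programs, Ye [21] showed that interior-point methods can be terminated exactly. The bound involves the smallest positive entries of a strictly complementary pair and the number of inequalities. In view of Remark 2.1, Theorem 4.1 is a counterpart of this result for polyhedra accessible only through resolvents.

With a separation oracle, exact solution is classical under bounds on encoding length [22]. For real data, Dadush, Végh and Zambelli [23] use $O(n^2\log(n/\delta))$ oracle calls, where $\delta$ is a condition number of the whole constraint system. They also bound the arithmetic work. Our oracle is stronger than theirs, while our parameters $R$ and $\rho$ refer to a single solution.

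### 6.4 Approximate solutions

On bounded problems, cutting-plane methods certify a relative gap $\varepsilon$ with $O(d\log(1/\varepsilon))$ oracle calls [12,24]. Corollary 5.1 shows that exact solution under a margin assumption has a different dependence on the dimension. For deterministic methods, that dependence is necessarily quadratic.

## 7 Conclusions

Interpolating the resolvents turns the splitting step of [1] into a finite method for inclusions that have a Kuhn–Tucker point with positive margin. This includes every solvable polyhedral program. For sums of two polyhedral functions, in the range of Corollary 5.1, its resolvent count is optimal among deterministic methods up to an absolute constant.

The results concern oracle complexity in exact arithmetic. We have not bounded the cost of Step 2 or of computing centroids, and we have made no numerical experiments. Quadratic programs and complementarity problems are covered only when a solution with positive margin exists. Whether randomization can reduce the quadratic dependence on the dimension remains open.

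## References

1. Dong, Y.D.: Weak convergence of an extended splitting method for monotone inclusions. J. Glob. Optim. **79**, 257–277 (2021)
2. Eckstein, J., Svaiter, B.F.: A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program. **111**, 173–199 (2008)
3. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
4. Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. **158**, 460–479 (2013)
5. Vũ, B.C.: A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. **38**, 667–681 (2013)
6. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
7. Bauschke, H.H., Bello Cruz, J.Y., Nghia, T.T.A., Phan, H.M., Wang, X.: The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. J. Approx. Theory **185**, 63–79 (2014)
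8. Applegate, D., Hinder, O., Lu, H., Lubin, M.: Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program. **201**, 133–184 (2023)
9. Goldman, A.J., Tucker, A.W.: Theory of linear programming. In: Linear Inequalities and Related Systems, pp. 53–97. Princeton University Press (1956)
10. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
11. Burachik, R.S., Sagastizábal, C.A., Svaiter, B.F.: ε-Enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25–43. Kluwer (1999)
12. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
13. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582 (2015)
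14. Wolfe, P.: The secant method for simultaneous nonlinear equations. Commun. ACM **2**(12), 12–13 (1959)
15. Gruntkowska, K., Li, H., Rane, A., Richtárik, P.: The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications (2025). arXiv:2502.02002
16. Spingarn, J.E.: A primal-dual projection method for solving systems of linear inequalities. Linear Algebra Appl. **65**, 45–62 (1985)
17. Bauschke, H.H., Dao, M.N., Noll, D., Phan, H.M.: On Slater's condition and finite convergence of the Douglas–Rachford algorithm for solving convex feasibility problems in Euclidean spaces. J. Glob. Optim. **65**, 329–349 (2016)
18. Liang, J., Fadili, J., Peyré, G.: Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. J. Optim. Theory Appl. **172**, 874–913 (2017)
19. On finite identification in PDHG for linear programming. Preprint, arXiv:2612.41255
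20. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems (2022). arXiv:2201.04611
21. Ye, Y.: On the finite convergence of interior-point algorithms for linear programming. Math. Program. **57**, 325–335 (1992)
22. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
23. Dadush, D., Végh, L.A., Zambelli, G.: On finding exact solutions of linear programs in the oracle model. In: Proceedings of SODA (2022). Full version: arXiv:2606.11820
24. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
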